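# The Price of Stability in Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference (TD) learning can be made to converge by regularizing the regression that it solves at each step. Manek and Kolter showed that $\ell_2$-regularized TD may learn nothing, and suggested that a better scheme might avoid this. We study every regression procedure at once, whatever its architecture, penalty or tuning rule, provided that it sees only the sampled states and their targets. Call a procedure *stable* if fitted TD with exact backups converges to a unique limit for all rewards and all dynamics whose next-state distribution is at most $C$ times the sampling distribution. We ask how many samples a stable procedure needs to fit a random linear value function on the $d$-dimensional hypercube.

With no bound on $C$, it is asymptotically no better than guessing zero unless it has exponentially many samples, and rescaled local averaging is asymptotically optimal. With bounded $C$, on a version with $d$ actions and intercepts, the cost changes at $C=\gamma^{-2}$, where $\gamma$ is the discount factor. Below this value, nearly linear sample size suffices. For fixed $C>1$, vanishing error as $d\to\infty$ takes $d^{\kappa}$ samples per action, and as the horizon $H$ grows the optimal exponent is
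$$\kappa=H^{(\pi/4+o(1))\sqrt{H\log C}}.$$

## 1 Introduction

TD methods learn a value function by repeatedly fitting a model to targets computed from that same model. When the training states do not follow the dynamics being evaluated, this loop can diverge [23]. Function approximation, bootstrapping and off-policy sampling together form the *deadly triad*. A popular response is to keep the loop and tame the fit, using weight penalties, projections or normalization layers [8, 15, 27].

Manek and Kolter [18] showed that this response has a cost. On a three-state chain, $\ell_2$-regularized TD can be *vacuous*, meaning that no regularization strength beats the zero function. Small penalties can also create singularities. They left other forms of regularization to future work, and raised the possibility of an adaptive scheme free of these problems.

Counterexamples to particular penalties cannot settle that question. We therefore treat the fitting step as an arbitrary map from targets to value functions, and ask what a convergence guarantee costs in accuracy. Our test problems are noiseless linear regressions, which $d+1$ well-chosen samples per action solve exactly. Any need for more data is the price of stability. Table 1 lists the results, which make four points.

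**Stability under arbitrary shift rules out generalization.** Suppose a learner is stable for all dynamics. Given $n$ samples of a random linear function on the hypercube, its relative error is at least $1-\frac2\gamma\sqrt{2\log(2n)/d}$. For exponentially large $n$, **Theorem 1** gives the exact limit of the optimal error. At $\gamma=0.99$, vanishing error needs more than $2^{0.95d}$ of the $2^d$ states.

**A small shift is enough to make stability expensive.** Suppose instead that the next-state distribution is at most $C$ times the sampling distribution. Least squares is stable when $C<\gamma^{-2}$, which is about $1.02$ at $\gamma=0.99$. **Theorem 2** shows that no learner gets far past this threshold cheaply. On a problem with $d$ actions and intercepts, if $C=\gamma^{-p}$ with $p>2$, the *exponent* of $d$ in the sample size grows at least as a power of the horizon.

**The lower bound is nearly attained.** **Theorem 3** gives a stable learner for the same problem, based on an explicit polynomial kernel. For fixed $C>1$ and long horizons, the two bounds on the logarithm of the exponent agree, including the constant $\pi/4$.

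**Neural networks do not escape.** **Theorem 4** extends the lower bounds to semi-gradient TD with any differentiable network and penalty, provided the output biases are unpenalized. There, stability only has to mean that the TD solution exists and is unique.

| Result | Statement |
|---|---|
| **Theorem 1** | With unbounded shift, stable learners are nearly vacuous below exponential sample size, and rescaled local averaging is asymptotically optimal. |
| **Theorem 2** | With shift $\gamma^{-p}$, $p>2$, the sample exponent is at least $H^{(1-o(1))(\alpha(p)-1)}$. |
| **Theorem 3** | The exponent is at most $1$ for $p<2$, and at most $H^{(1+o(1))\alpha(p)}$ for $p\ge2$. |
| **Theorem 4** | The lower bounds extend to semi-gradient TD with unpenalized output biases. |

Table 1: Summary of results on the benchmarks of Section 2. Rows 2 and 3 are stated for vanishing error, with $H=1/\log(1/\gamma)\to\infty$ and $\alpha(p)=\pi/(4\arcsin p^{-1/2})$.

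## 2 Preliminaries and Notation

Let $\mathcal X=\{\pm d^{-1/2}\}^d$. A state $s=(a,x)\in\mathcal S=[m]\times\mathcal X$ includes one of $m$ actions. The sampling distribution $\mu$ is uniform on $\mathcal S$. A *sample* consists of $n$ distinct states $s_i=(a,x_i)$, $i\in I_a$, for each action $a$. We write $I=\bigcup_aI_a$ and $N=mn$. Our lower bounds hold for every sample, however it is chosen. Norms $\|\cdot\|_q$ on finite sets use the uniform probability measure.

A *learner* is any measurable map $L:\mathbb R^I\to\mathbb R^{\mathcal S}$ from targets to value functions. It may depend on the sample, on $\gamma$ and on $C$. For example, it may train a network from a fixed seed, stop early, and choose its penalty by cross-validation.

A *problem* consists of rewards $r\in\mathbb R^I$ and a nonnegative transition matrix $P\in\mathbb R^{I\times\mathcal S}$ with row sums at most one. Missing mass represents termination. For $\gamma\in(0,1)$, fitted TD iterates
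$$f_{t+1}=L(r+\gamma Pf_t).\tag{1}$$
For $C\in[1,\infty]$, we call $P$ *admissible* if
$$\frac1N\sum_{i\in I}P(i,s)\le C\mu(s)\qquad\text{for all }s.\tag{2}$$
Thus $C=1$ is the on-policy case, and $C=\infty$ allows all dynamics. A learner is **$C$-stable** if, for every $r$ and every admissible $P$, iteration (1) converges to a limit that does not depend on $f_0$.

Jensen's inequality gives $\|Pf\|_q\le C^{1/q}\|f\|_q$. Hence a linear learner is $C$-stable if
$$\gamma\,C^{1/q}\,\|L\|_{q\to q}<1\quad\text{for some }q\in[1,\infty],\tag{3}$$
where $C^{1/\infty}=1$.

We measure accuracy on the easiest admissible problem, $P=0$, where TD is plain regression. Given features $\phi$, let $V(s)=w\cdot\phi(s)$ with $w$ standard Gaussian, and let $V_I$ be its values on the sample. Define
$$\operatorname{err}(L)^2=\frac{\mathbb E\|L(V_I)-V\|_2^2}{\mathbb E\|V\|_2^2}.$$
Guessing zero has error $1$, which is the threshold of vacuity in [18]. We use two benchmarks:

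- The *linear benchmark* has $m=1$ and $\phi(x)=x$, so $\mathbb E\|V\|_2^2=1$.
- The *affine benchmark* has $m=d$ and $\phi(a,x)=e_a\otimes(1,x)$, so $\mathbb E\|V\|_2^2=2$.

## 3 Our Theorems

We assume no smoothness of the learner, because stability supplies it. Suppose that $y\ne y'$ and
$$y'-y=\pm\gamma P\big(L(y')-L(y)\big).\tag{4}$$
Then $L(y)\neq L(y')$. With the plus sign, both are fixed points of (1) for $r=y-\gamma PL(y)$. With the minus sign, they form a 2-cycle for $r=y'-\gamma PL(y)$. So a stable learner never satisfies (4) with an admissible $P$.

Below, a *Jacobian* of $L$ means its derivative $J\in\mathbb R^{\mathcal S\times I}$ at a point of differentiability.

**Lemma 1.** Let $L$ be $C$-stable.

(a) Let $U$ be $I$ or some $I_a$, and let $\nu$ be a sub-probability vector such that $\mathbf 1_U\nu^\top$ is admissible. For every $y$ and every $u\ge0$ supported on $U$,
$$\big|\nu\cdot\big(L(y+u)-L(y)\big)\big|\le\|u\|_\infty/\gamma .$$
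In particular, $L$ is Lipschitz.

(b) There is no Jacobian $J$, admissible $P$ and $u\neq0$ such that $\operatorname{sign}(u_i)\,\gamma(PJu)_i>|u_i|$ whenever $u_i\ne0$.

*Proof.* (a) Suppose the left side is $D>\|u\|_\infty/\gamma$. Then $P=u\nu^\top/(\gamma D)$ is admissible and satisfies (4) with $y'=y+u$. For the Lipschitz property, take $U=I$ and let $\nu$ put mass $\mu(s)$ on a single state $s$.

(b) Suppose they exist, with $J$ the derivative at $y$. For small $\delta>0$, the vector $z=\gamma P(L(y+\delta u)-L(y))$ satisfies $\operatorname{sign}(u_i)z_i>\delta|u_i|$ whenever $u_i\neq0$. Multiply each such row of $P$ by $\delta u_i/z_i\in(0,1)$, and set the other rows to zero. The result is admissible and satisfies (4) with the plus sign. □

Accuracy, on the other hand, forces some Jacobian to be large.

**Lemma 2.** On either benchmark, let $L$ be Lipschitz, $\mathcal G\subseteq\mathcal S$ and $\delta>0$. Some Jacobian satisfies
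$$\sum_{s\in\mathcal G}\sum_{i\in I}\mu(s)J(s,i)\,\phi(s)\cdot\phi(s_i)\ \ge\ \big(\mu(\mathcal G)-\operatorname{err}(L)-\delta\big)\,\mathbb E\|V\|_2^2 .$$

*Proof.* All feature vectors have the same length. Cauchy–Schwarz therefore gives
$$\mathbb E\langle L(V_I),V\mathbf 1_{\mathcal G}\rangle_\mu\ge(\mu(\mathcal G)-\operatorname{err}(L))\,\mathbb E\|V\|_2^2.$$
Add independent Gaussian noise to $V_I$, small enough to change the left side by at most $\delta$. By Rademacher's theorem, $L$ is almost surely differentiable at the perturbed targets. Gaussian integration by parts in $w$ turns the left side into the expectation of the sum in the lemma. Some outcome is at least as large as that expectation. □

### 3.1 Stability under arbitrary shift rules out generalization.

Let $\operatorname{Ent}$ be the binary entropy in bits. For $R\in(0,1)$, define $t_R\in(0,1)$ by $1-\operatorname{Ent}\big(\frac{1-t_R}2\big)=R$.

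**Theorem 1.** Consider the linear benchmark with $C=\infty$.

(a) Let $L$ be any learner for which
$$\Delta:=1-\operatorname{err}(L)-\frac2\gamma\sqrt{\frac{2\log(2n)}d}>0 .$$
On some problem, (1) has two fixed points, or a 2-cycle, whose values at some state differ by at least $\Delta$. Hence every $\infty$-stable learner has $\operatorname{err}(L)\ge1-\frac2\gamma\sqrt{2\log(2n)/d}$.

(b) Let $n=\lfloor2^{Rd}\rfloor$. As $d\to\infty$, the infimum of $\operatorname{err}(L)$ over samples and $\infty$-stable learners tends to $(1-t_R/\gamma)_+$.

*Proof.* Write $M(x)=\max_i|x\cdot x_i|$. For uniform $x$, each $x\cdot x_i$ is sub-Gaussian with variance proxy $1/d$, so $\mathbb EM\le\sqrt{2\log(2n)/d}$.

(a) Suppose there is no such problem. Take a nonzero $u\ge0$ and let $D=|L(y+u)(x)-L(y)(x)|$. If $D\ge\|u\|_\infty/\gamma$, send each sample $i$ to $x$ with probability $u_i/(\gamma D)$. This satisfies (4), so $D<\Delta$. In all cases, then, $D\le\|u\|_\infty/\gamma+\Delta$. Passing through the coordinatewise maximum of $y$ and $y'$ gives
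$$|L(y)(x)-L(y')(x)|\le2\|y-y'\|_\infty/\gamma+2\Delta .$$

Let $V'$ have the reflected weights $w-2(w\cdot x)x$, which have the same law as $w$. Then $V'(x)=-V(x)$ and $\|V_I-V_I'\|_\infty=2|V(x)|M(x)$. Therefore
$$\mathbb E_w\big[L(V_I)(x)V(x)\big]=\tfrac12\mathbb E_w\big[(L(V_I)(x)-L(V'_I)(x))V(x)\big]\le\frac{2M(x)}\gamma+\Delta\sqrt{2/\pi}.$$
The average of the left side over $x$ is at least $1-\operatorname{err}(L)$. This contradicts the definition of $\Delta$.

(b) We use the binomial tail estimate $\Pr(x\cdot x'\ge t)=2^{-d(1-\operatorname{Ent}((1-t)/2))+o(d)}$, for $x$ uniform and $t\in(0,1)$.

*Lower bound.* Fix $t\in(t_R,1)$ and $\delta>0$. A union bound gives $\Pr(M>t)\to0$. Take $J$ from Lemma 2 with $\mathcal G=\mathcal S$, and set $\rho(x)=\sum_iJ(x,i)\,x\cdot x_i$. Lemma 1(a) gives $\sum_i|J(x,i)|\le2/\gamma$, so $\gamma\rho\le2$. Let
$$E=\{x: M(x)\le t,\ \gamma\rho(x)\ge t+\delta\}.$$

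Suppose $\mu(E)\ge\delta$, and draw $x,x'$ independently from $E$. Each of $\sum_i|J(x,i)||x'\cdot x_i|$ and $\sum_i|J(x',i)||x\cdot x_i|$ has mean at most $2/(\gamma\delta\sqrt d)$. For large $d$, we can thus choose $x,x'$ that make both less than $\delta/\gamma$.

Let $u_i$ be $x\cdot x_i-x'\cdot x_i$ clipped to $[-t,t]$. Then $|u_i-x\cdot x_i|\le|x'\cdot x_i|$ and $|u_i+x'\cdot x_i|\le|x\cdot x_i|$. It follows that $\gamma(Ju)(x)>t$ and $\gamma(Ju)(x')<-t$. Sending $i$ to $x$ when $u_i>0$, and to $x'$ when $u_i<0$, contradicts Lemma 1(b).

So $\mu(E)<\delta$, and
$$\gamma(1-\operatorname{err}(L)-\delta)\le\gamma\,\mathbb E\rho\le t+3\delta+o(1).$$
Let $\delta\downarrow0$ and $t\downarrow t_R$.

*Upper bound.* Fix $t\in(0,t_R)$ and $\gamma'\in(\gamma,1)$. Draw $n$ independent uniform states. Repeated states are stored once and counted with multiplicity, and the sample is padded with unused states.

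Call $x_i$ a neighbor of $x$ if $x\cdot x_i\ge t$. The number $K$ of neighbors tends to infinity in probability. Given $K$, they are independent, and by symmetry have mean $\bar tx$ for a constant $\bar t\ge t$. Their average $\bar x$ thus has mean squared distance at most $1/K$ from $\bar tx$.

Let $L(y)(x)$ be $c=\min(1/\bar t,1/\gamma')$ times the average target of the neighbors, or zero if there are none. This learner is stable by (3) with $q=\infty$. Its squared error is $\mathbb E_x|c\bar x-x|^2$, whose mean over samples is at most $(1-t/\gamma')_+^2+o(1)$. Let $t\uparrow t_R$ and $\gamma'\downarrow\gamma$. □

Vanishing error therefore requires $R\ge1-\operatorname{Ent}(\frac{1-\gamma}2)$, which is about $0.955$ at $\gamma=0.99$.

### 3.2 A small shift is enough to make stability expensive.

The problems in Theorem 1 send all transitions into one or two states. We now bound the shift, and work on the affine benchmark.

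For $C<\infty$ and $\varepsilon\in[0,1)$, the *sample exponent* $\kappa^*(\gamma,C,\varepsilon)$ is the infimum of all $\kappa>0$ with the following property. There are samples with $n\le d^\kappa$ and $C$-stable learners $L_d$ such that $\limsup_{d\to\infty}\operatorname{err}(L_d)\le\varepsilon$. Define
$$H=\frac1{\log\frac1{\gamma(1-\varepsilon)}},\qquad p=H\log C,\qquad\alpha(p)=\frac{\pi}{4\arcsin p^{-1/2}}\quad(p\ge2).$$
For $\varepsilon=0$, $H$ is the usual horizon and $C=\gamma^{-p}$. The function $\alpha$ is increasing, with $\alpha(2)=1$ and $\alpha(p)\sim\frac\pi4\sqrt p$.

**Theorem 2.** Fix $p_0>2$. As $H\to\infty$, uniformly over all $(\gamma,C,\varepsilon)$ with $p\ge p_0$,
$$\log\kappa^*\ \ge\ (1-o(1))\,\big(\alpha(p)-1\big)\log H .$$

The proof reduces the learner to an operator on functions of one standard Gaussian variable $g$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. A *multiplier* is an operator with $\Lambda\mathrm{He}_j=\lambda_j\mathrm{He}_j$ for real $\lambda_j$. It has *degree at most $k$* if $\lambda_j=0$ for $j>k$.

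Theorem 2 follows from the next two propositions by letting $\kappa\downarrow\kappa^*$. The first is a converse to condition (3).

**Proposition 1.** Let $H\ge2$, $p>2$ and $\kappa>\kappa^*$. There is a multiplier of degree at most $k=\lfloor2\kappa\rfloor+1$, with $\lambda_0+\lambda_1\ge2-2/H$, that has norm at most one on complex $L_q$ for every $q\in[2,p]$.

*Proof.* Take stable learners $L_d$ as in the definition of $\kappa^*$.

*Step 1: choose a Jacobian.* Put $t_d=(\log d)/\sqrt d$. Let $\mathcal G$ consist of the states $(a,x)$ with $|x\cdot x_i|\le t_d$ for all $i\in I_a$. Hoeffding's inequality gives $\mu(\mathcal G)\to1$. Take $J$ from Lemma 2 with $\delta=1/d$, and set its rows outside $\mathcal G$ to zero. Lemma 1(b) still holds for $J$, because zeroing columns of $P$ preserves admissibility.

Split $u$ into its positive and negative parts, and split the states by the sign of $Ju$. For $\|u\|_\infty\le1$, Lemma 1(a) then gives
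$$\|Ju\|_1\le\frac4\gamma,\qquad\text{and}\qquad\mathbb E_x|(Ju)(a,x)|\le\frac4\gamma\ \text{ if $u$ is supported on }I_a.\tag{5}$$

*Step 2: average it into a multiplier.* For $t\in[-1,1]$, let $T_t$ be the multiplier with eigenvalues $t^j$. Set
$$\Lambda_d=\sum_{s=(a,x)}\ \sum_{i\in I_a}\mu(s)J(s,i)\,T_{x\cdot x_i}.$$
By Lemma 2, its eigenvalues satisfy $\lambda_0+\lambda_1\ge2(1-\varepsilon)-o(1)$. Lemma 1(a) gives $|\lambda_0|\le1/\gamma$. By (5), $|\lambda_j|\le4nt_d^j/\gamma$, which tends to zero uniformly over $j>k$.

For a bounded function $h$, a vector $v\in\mathbb R^d$ and an action $a$, let $u^{a,v,h}_i=h(v\cdot x_i)\mathbf 1\{i\in I_a\}$. If $v$ is standard Gaussian, then $v\cdot x$ and $v\cdot x_i$ are standard Gaussians with correlation $x\cdot x_i$. So for bounded $b$ and uniform $(a,x)$,
$$\mathbb E\big[b(g)\,\Lambda_dh(g)\big]=\mathbb E_{a,x,v}\big[b(v\cdot x)\,(Ju^{a,v,h})(a,x)\big].\tag{6}$$
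By (5), this is at most $4\|b\|_\infty\|h\|_\infty/\gamma$ in absolute value.

For each $j\le k$, choose a bounded $b=h$ whose only nonzero Hermite coefficient of degree at most $k$ is the $j$th. This shows that $\lambda_j$ stays bounded as $d\to\infty$. Along a subsequence, $\Lambda_d$ therefore converges in $L_2$ operator norm to a multiplier $\Lambda$ of degree at most $k$. The limit has $\lambda_0+\lambda_1\ge2(1-\varepsilon)$. Also $\lambda_1\ge2(1-\varepsilon)-1/\gamma>0$, because $H\ge2$.

*Step 3: a dichotomy.* By Lemma 3 in Appendix A.1, one of the following holds.

(i) For some $q\in[1,\infty)$, $\gamma C^{1/q}\|\Lambda h\|_q\le\|h\|_q$ for all bounded real $h$.

(ii) There are $\tau>0$ and a random function $h$, independent of $g$, with a finitely supported symmetric law and $\|h\|_\infty\le1$, such that
$$C\,\mathbb E(\gamma\Lambda h(g)-t)_+\ \ge\ \mathbb E(h(g)-t)_++\tau\qquad\text{for all }t\in[0,1].$$

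*Step 4: stability excludes (ii).* Assume (ii). Draw $K$ independent copies $(a_l,v_l,h_l)$ of the independent triple $(a,v,h)$. Put $u^l=u^{a_l,v_l,h_l}$ and $u=\sum_lu^l$. Define
$$A(t)=\frac1K\sum_l\frac1n\sum_{i\in I_{a_l}}(u_i^l-t)_+,\qquad B(t)=\frac1K\sum_l\mathbb E_x\big(\gamma(Ju^l)(a_l,x)-t\big)_+,$$
$$Z=\frac1K\sum_{l\ne l'}\mathbb E_x\big|(Ju^{l'})(a_l,x)\big| .$$

By (5), $A(t)$ and $B(t)$ are averages of independent terms in $[0,4]$. Both are 1-Lipschitz in $t$. We have $\mathbb EA(t)=\mathbb E(h(g)-t)_+$. Taking $b=\mathbf 1\{\gamma\Lambda_dh>t\}$ in (6) gives $\mathbb EB(t)\ge\mathbb E(\gamma\Lambda_dh(g)-t)_+$. Apply Chebyshev's inequality on a finite grid of $t$. For a large fixed $K$ and all large $d$ in the subsequence, with probability at least $3/4$,
$$CB(t)\ge A(t)+\tau/2\qquad\text{for all }t\in[0,1].$$

The term $Z$ measures interference between actions. For fixed $v$ and $h$, Khintchine's inequality with independent random signs, followed by (5), gives
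$$\sum_a\|Ju^{a,v,h}\|_1\le\sqrt{2m}\ \mathbb E_\pm\Big\|J\sum_a\pm u^{a,v,h}\Big\|_1\le\frac{4\sqrt{2m}}\gamma .$$
Hence $\mathbb EZ\le(4K/\gamma)\sqrt{2/m}\to0$.

The $a_l$ are distinct with probability tending to one. When they are, $\|u\|_\infty\le1$ and
$$\frac1N\sum_i(u_i-t)_+=\frac KmA(t),\qquad\sum_s\mu(s)\big(\gamma(Ju)(s)-t\big)_+\ge\frac Km\big(B(t)-Z\big).$$
The law of $u$ is symmetric. So for large $d$, some outcome has $\|u\|_\infty\le1$ and satisfies, for both signs,
$$\frac1N\sum_i(\pm u_i-t)_+<C\sum_s\mu(s)\big(\pm\gamma(Ju)(s)-t\big)_+\qquad\text{for all }t\in[0,1].\tag{7}$$
In particular $u\ne0$. By compactness, (7) remains true with some $\gamma'<\gamma$ in place of $\gamma$. Its left side vanishes for $t\ge1$.

Lemma 4 in Appendix A.2 now gives admissible matrices $P^\pm$ with $\gamma'P^\pm(Ju)_\pm\ge u_\pm$. Keep only the entries of $P^\pm$ in rows with $\pm u_i>0$ and columns with $\pm(Ju)(s)>0$. The two matrices then use disjoint rows and disjoint columns, so their sum is admissible. This contradicts Lemma 1(b).

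*Step 5: normalize.* So (i) holds, and by truncation it holds for polynomial $h$. Thus $\hat\Lambda=\gamma C^{1/q}\Lambda$ has eigenvalues in $[-1,1]$. Its first two eigenvalues sum to at least $2e^{-1/H}C^{1/q}\ge2-2/H$. That sum is at most $2$, which forces $q\ge p$.

By density, $\hat\Lambda$ is a contraction on real $L_q$, and hence on complex $L_q$. It is also a contraction on $L_2$. The Riesz–Thorin theorem covers the exponents in between. □

The second proposition says that an $L_p$ contraction which nearly fixes affine functions must have very high degree.

**Proposition 2.** Fix $p_0>2$. Suppose that $p\ge p_0$ and that a multiplier of degree at most $k$, with $k\ge1$, has the two properties in Proposition 1. Then
$$\log k\ge(1-o(1))(\alpha(p)-1)\log H\qquad\text{as }H\to\infty,$$
where the $o(1)$ depends only on $p_0$.

*Proof.* Put $\beta_j=1-\lambda_j\in[0,2]$, so that $\beta_0+\beta_1\le2/H$.

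*Step 1: all low eigenvalues are close to one.* Fix an integer $M\ge1$ and a non-integer $q\in(2,p_0]$. Write $h^\sharp=|h|^{q-2}h$. Hölder's inequality gives $\mathbb E[(h-\Lambda h)h^\sharp]\ge0$ for every real polynomial $h$ of degree at most $M$. These inequalities are linear in $(\beta_0,\dots,\beta_M)$, and define a closed cone that depends only on $M$ and $q$.

Consider a point of this cone with $\beta_0=\beta_1=0$. Take $h=c+g+\delta\,\mathrm{He}_j$ and let $\delta\to0$ from both sides. For every real $c$ this yields
$$0=\beta_j\,\mathbb E\big[\mathrm{He}_j(g)(c+g)^\sharp\big]=\beta_j\,\frac{d^j}{dc^j}\mathbb E(c+g)^\sharp .$$
The function $\mathbb E(c+g)^\sharp$ is asymptotic to $c^{q-1}$ as $c\to\infty$, so it is not a polynomial. Hence $\beta_j=0$ for all $j\le M$.

It follows that $|\beta_0|+|\beta_1|$ is bounded below on the unit vectors of the cone. For our multiplier this gives
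$$\beta_j\le c_M/H\qquad(j\le M),\tag{8}$$
where $c_M$ depends only on $M$ and $q$.

*Step 2: a generating function is bounded on a sector.* Let $\theta=\arcsin p^{-1/2}$ and
$$F(z)=e^{-z}\sum_{j\le k}\lambda_j\frac{z^j}{j!}.$$
For complex $\zeta$, let $e_\zeta=\exp(\zeta g-\zeta^2/2)=\sum_j\zeta^j\mathrm{He}_j/j!$. Then $\mathbb E[e_\xi\,\Lambda e_\zeta]=e^{\zeta\xi}F(\zeta\xi)$.

For real $b,c$, choose $\zeta=b+ic$ and $\xi=(p-1)b-ic$. Direct computation gives
$$\zeta\xi=(p-1)b^2+c^2+i(p-2)bc,\qquad\|e_\zeta\|_p=\|e_\xi\|_{p/(p-1)}=e^{\operatorname{Re}(\zeta\xi)/2}.$$
Hölder's inequality yields $|F(\zeta\xi)|\le1$. These products fill the sector of half-angle $\arctan\frac{p-2}{2\sqrt{p-1}}=\frac\pi2-2\theta$. Thus $|F(z)|\le1$ whenever $|\arg z|\le\frac\pi2-2\theta$.

*Step 3: low degree forces decay.* Put
$$\sigma=\frac{\sin2\theta}4,\qquad R=\frac{k\log(1/\sigma)}\sigma\ge1,\qquad\omega=\frac1{\alpha(p)-1}.$$
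The polynomial in $F$ has modulus at most $\sigma^{-k}e^{\sigma|z|}$. In the sector, $\operatorname{Re}z\ge4\sigma|z|$. So on the arc $|z|=R$,
$$\log|F(z)|\le2\sigma R-\operatorname{Re}z\le-\tfrac12\operatorname{Re}z .$$

Note that $(1+\omega)(\frac\pi2-2\theta)=\frac\pi2$. Hence $\operatorname{Re}(z^{1+\omega})$ vanishes on the two boundary rays, and is at most $R^\omega\operatorname{Re}z$ on the arc. The maximum principle, applied to $F(z)\exp(z^{1+\omega}/(2R^\omega))$, gives
$$F(x)\le\exp\Big(-\frac{x^{1+\omega}}{2R^\omega}\Big)\le1-\frac{x^{1+\omega}}{4R^\omega}\qquad(0<x\le1).\tag{9}$$

*Step 4: compare.* By (8), for $0<x\le1$,
$$1-F(x)=e^{-x}\sum_{j\ge0}\beta_j\frac{x^j}{j!}\le\frac{c_M}H+2x^{M+1}.$$
Combining this with (9) at $x=H^{-1/(M+1)}$ gives
$$\log R\ge(\alpha(p)-1)\Big[\Big(1-\frac{1+\omega}{M+1}\Big)\log H-\log(4c_M+8)\Big].$$
For $p\ge p_0$, the number $\omega$ is bounded, and $\log(R/k)=O(\log p)=O(\alpha(p)-1)$. The constants depend only on $p_0$. Let $H\to\infty$ and then $M\to\infty$. □

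### 3.3 A polynomial kernel nearly attains the lower bound.

**Theorem 3.** If $p<2$, then $\kappa^*\le1$. Uniformly over $p\ge2$, as $H\to\infty$,
$$\log\kappa^*\le(1+o(1))\,\alpha(p)\log H .$$
Both bounds are achieved by linear learners. Together with Theorem 2, for every fixed $C>1$,
$$\log\kappa^*=\Big(\frac\pi4+o(1)\Big)\sqrt{H\log C}\,\log H .\tag{10}$$

We need one known result. Let $\chi_A$, $A\subseteq[d]$, be the Walsh characters of the hypercube, and define $T_z\chi_A=z^{|A|}\chi_A$ for complex $z$. For $q\ge2$, in every dimension,
$$(q-2)\,|1-z^2|\le q\,(1-|z|^2)\quad\Longrightarrow\quad\|T_z\|_{q\to q}\le1 .\tag{11}$$
This is due to Weissler [26] for $q\ge3$, and to Ivanisvili and Nazarov [11] for $2<q<3$.

*Proof.* Draw $x_1,\dots,x_n$ independently and uniformly. For polynomial $n$ they are distinct with probability tending to one. We use the same points for every action and fit each action separately. It then suffices to bound the operator norm and the error for one action.

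Suppose $p<2$, and take $n=\lfloor d^\kappa\rfloor$ with $\kappa>1$. The features $(1,\sqrt d\,x)$ are isotropic and sub-Gaussian, so their empirical second-moment matrix tends to the identity in operator norm. Ridge regression on these features, with coefficient $\eta=\varepsilon/(1-\varepsilon)$, has error $\varepsilon+o(1)$ and $L_2$ norm $1-\varepsilon+o(1)$. It is stable by (3), since $\gamma(1-\varepsilon)\sqrt C=e^{(p/2-1)/H}<1$.

Now let $p\ge2$ and $H\ge3$. Put
$$q=p\Big(1+\frac1{\log H}\Big),\qquad k=\Big\lceil\pi\,(10H\log H)^{\alpha(q)}\Big\rceil .$$

*Step 1: a low-degree contraction.* On the closed unit disc, define
$$\psi(z)=\frac{1-v}{1+v},\qquad v=\Big(\frac{1-z}{1+z}\Big)^{1/\alpha(q)},$$
with $\psi(-1)=-1$. This function is continuous, analytic in the interior, and vanishes at $0$. We have $|\arg v|\le2\arcsin q^{-1/2}$, that is, $(q-2)|v|\le q\operatorname{Re}v$. This is exactly the hypothesis of (11) at the point $\psi(z)$.

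Since $\operatorname{Re}v\ge0$, on the unit circle we also have
$$|1-\psi(z)|\le2\min(1,|v|)\le2|1-z|^{1/\alpha(q)}.$$

Let $W$ be the Fejér–Korovkin kernel. It is an even, nonnegative trigonometric polynomial of degree $k$, with mean one and first Fourier coefficient $\cos\frac\pi{k+2}$. Set
$$\Lambda=\frac1{2\pi}\int_{-\pi}^\pi T_{\psi(e^{it})}\,W(t)\,dt .$$
Then $\|\Lambda\|_{q\to q}\le1$ by (11). The eigenvalue $\lambda_j$ on characters of degree $j$ is real, and $\lambda_0=1$. For $j>k$ we have $\lambda_j=0$, because $\psi^j$ vanishes to order $j$ at the origin.

The mean of $|1-e^{it}|^2$ under $W$ is at most $(\pi/k)^2$. Jensen's inequality gives
$$0\le\tau:=1-\lambda_1\le2(\pi/k)^{1/\alpha(q)}\le\frac1{5H\log H}.$$

Define $\Lambda'f=\frac{1-\varepsilon}{1-\tau}(\Lambda f-\tau\,\mathbb Ef)$, with eigenvalues $\lambda_j'$. This operator multiplies every affine function by $1-\varepsilon$. Moreover,
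$$\gamma C^{1/q}\|\Lambda'\|_{q\to q}\le\frac{1+\tau}{1-\tau}\exp\Big(-\frac1{H(1+\log H)}\Big)<1 .\tag{12}$$

*Step 2: sample it.* Take $n=d^{2k+1}$ and
$$L(y)(x)=\frac1n\sum_{i=1}^ny_i\sum_{|A|\le k}\lambda'_{|A|}\,\chi_A(x)\chi_A(x_i).$$
For any function $b$, we have $\langle b,L(y)\rangle=\frac1n\sum_iy_i(\Lambda'b)(x_i)$. Apply Hölder's inequality, then Lemma 5 in Appendix A.3 with exponent $q/(q-1)$. Since $\Lambda'$ is self-adjoint, this gives $\|L\|_{q\to q}\le(1+o(1))\|\Lambda'\|_{q\to q}$ in probability as $d\to\infty$. By (3) and (12), $L$ is $C$-stable with probability tending to one.

For a character $\chi$ of degree at most one, $L(\chi_I)$ is an average of $n$ independent functions with mean $(1-\varepsilon)\chi$. Each has squared $L_2$ norm $O(d^k)$. The mean squared deviation is therefore $O(d^{-k-1})$, and $\operatorname{err}(L)\to\varepsilon$ in probability.

So $\kappa^*\le2k+1$. The stated bound follows because $\alpha(q)/\alpha(p)\to1$ uniformly over $p\ge2$. □

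For $\varepsilon=0$, this kernel learner is also accurate when it bootstraps. Summing the last variance bound over the $d+1$ characters gives $\|L(V_I)-V\|_2\le o(1)\|V\|_2$ uniformly over affine $V$. Norms of polynomials of bounded degree are equivalent by hypercontractivity, so the same holds in $L_q$. Now suppose that $P$ is admissible, $V=w\cdot\phi$, and $V_I=r+\gamma PV$. The contraction (12) then places the limit of (1) within $o(1)\|V\|_q$ of $V$.

### 3.4 Applied to semi-gradient TD with neural networks

Consider a model $f_\vartheta(a,x)=b_a+G_\xi(a,x)$ with parameters $\vartheta=(b,\xi)$, and a penalty $\Omega(\xi)$. Both $G$ and $\Omega$ are arbitrary differentiable functions of $\xi$. A *TD solution* is a function $f_\vartheta$ at which the regularized semi-gradient update vanishes:
$$\frac1N\sum_i\big(r_i+\gamma(Pf_\vartheta)_i-f_\vartheta(s_i)\big)\nabla_\vartheta f_\vartheta(s_i)=\nabla_\vartheta\Omega .$$

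**Theorem 4.** Suppose that every admissible problem has exactly one TD solution, possibly represented by many parameter vectors. Let $L(y)$ be the solution for $P=0$ and $r=y$. Then $L$ obeys the lower bounds for stable learners in Theorems 1 and 2.

*Proof.* Those bounds use stability only through Lemma 1, so we verify its conclusions. If $f=L(r+\gamma Pf)$, then $f$ is a TD solution for $(r,P)$. Uniqueness therefore excludes (4) with the plus sign. This gives Lemma 1(b), and the one-sided bound $\nu\cdot(L(y+u)-L(y))\le\|u\|_\infty/\gamma$.

For the other side, put $c=\|u\|_\infty$. The biases are unpenalized, so $L(y+c\mathbf 1_U)-L(y)$ equals $c$ on the actions in $U$ and zero elsewhere. Apply the one-sided bound at $y+u$, with the increment $c\mathbf 1_U-u\ge0$. This gives $\nu\cdot(L(y+u)-L(y))\ge-c/\gamma$. □

## 4 Related Work

Gordon [9] proved that sup-norm nonexpansions, such as local averaging, make fitted value iteration converge. He also observed that expansive fits can break it, and (4) is a form of that observation. Theorem 1 shows that, on our benchmark, no stable learner asymptotically improves on a rescaled averager. Condition (3) is the standard contraction argument, as in the on-policy analysis of [23] and the $L_p$ analysis of [19].

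Regularization underlies the convergence results of [8, 15, 27], and Che et al. [4] use overparameterization with a target network. The limits of linear estimators are studied in [1, 14, 18, 20]. These works concern particular models or penalties, whereas our bounds hold for all learners.

Information-theoretic lower bounds for offline evaluation [7, 12, 25] construct problems whose values are hard to identify from data. Our targets are easy to identify, and the obstacle is the convergence guarantee. We know of no earlier bound on the sample size of general stable learners under bounded shift.

**Methods that read the transitions.** Gradient TD [21], Emphatic TD [22], Kolter's reweighting [14] and occupancy-weighted evaluation [24] use the transitions for more than forming targets. They are not learners in our sense, and our lower bounds do not apply to them.

**Sources of our techniques.** Lemma 2 is a relative of fingerprinting arguments in differential privacy [3]. Linearizing Lipschitz maps by averaging goes back to Lindenstrauss [16]. The rank needed for a bounded operator on $L_p$ to fix a given subspace is studied under the name *uniform approximation property* [2, 6], where exponential lower bounds are known for $p=1$ and $p=\infty$.

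Proposition 1 is in the spirit of converse small-gain theorems [13], and its fixed-point step is from Lindenstrauss and Tzafriri [17]. The sector in Proposition 2 is familiar from the theory of Ornstein–Uhlenbeck multipliers [10]. Eskenazis and Ivanisvili [5] combined (11) with conformal maps to prove polynomial inequalities on the hypercube, and Theorem 3 adapts that idea.

## 5 Conclusion

The tension between convergence and accuracy found in [18] is not special to the $\ell_2$ penalty. On our benchmarks it binds every procedure that sees only states and targets. With unbounded shift, stability leaves nothing asymptotically better than local averaging. With any fixed shift above one, it forces a sample size whose exponent grows as in (10).

These results concern guarantees of exact convergence for all rewards and all admissible dynamics, which may be chosen after the sample. They do not rule out good behavior on typical problems, or guarantees restricted to realizable rewards. Theorem 2 is asymptotic in $d$ and uses many actions, and the fixed points that it produces may be close together. For fixed $p>2$, the gap between $\alpha(p)-1$ and $\alpha(p)$ remains open.

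Within this scope, tuning the regularizer to the states and targets cannot make stability cheap. A method that avoids the price must use the transitions in some other way, or promise less than convergence on every problem.

# A Proof Details

## A.1 The dichotomy

**Lemma 3.** Let $\Lambda$ be a multiplier of finite degree with $\lambda_1\ne0$. Then (i) or (ii) in Step 3 of Proposition 1 holds.

*Proof.* For $\|h\|_\infty\le1$, consider the continuous function
$$D_h(t)=C\,\mathbb E(\gamma|\Lambda h|-t)_+-\mathbb E(|h|-t)_+,\qquad t\in[0,1].$$
Suppose a finite convex combination of these functions is strictly positive. Drawing $h$ with those weights and multiplying it by a random sign gives (ii).

Otherwise, separate their convex hull from the open cone of strictly positive functions in $C[0,1]$. This gives a probability measure $\nu$ on $[0,1]$ with $\int D_h\,d\nu\le0$ for all such $h$. Put $\ell_0(x)=\int(x-t)_+\,d\nu(t)$. For $\ell=\ell_0$ and $\|h\|_\infty\le1$, we then have
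$$C\,\mathbb E\,\ell(\gamma|\Lambda h|)\le\mathbb E\,\ell(|h|).\tag{13}$$

For $h_0=\operatorname{sign}(g)$, the polynomial $\Lambda h_0$ is not constant. Hence $c=C\Pr(\gamma|\Lambda h_0|\ge2)$ is positive. Applying (13) to $xh_0$ gives
$$c\,\ell(2x)\le\ell(x)\tag{14}$$
for $\ell=\ell_0$ and $0<x\le1$. Since $\ell_0(2)\ge1$, the function $\ell_0$ is positive on $(0,\infty)$.

Let $\mathcal K$ be the set of convex nondecreasing functions $\ell$ on $[0,\infty)$, with $\ell(0)=0$ and $\ell(1)=1$, that satisfy (13) for all bounded $h$. This set is convex. Its members satisfy (14) for every $x>0$, so they are uniformly bounded and uniformly Lipschitz on compact sets. Inequality (13) passes to locally uniform limits by Fatou's lemma. Thus $\mathcal K$ is compact. It is also nonempty: by the same reasoning, the functions $\ell_0(\delta\,\cdot)/\ell_0(\delta)$ have a limit point in $\mathcal K$ as $\delta\downarrow0$.

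For $b_j=2^{1/j}$, the map $\ell\mapsto\ell(b_j\,\cdot)/\ell(b_j)$ sends $\mathcal K$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed point $\ell_j$. On the integer powers of $b_j$, it equals $x^{q_j}$, where $2^{q_j}=\ell_j(2)\in[2,1/c]$. Any limit point of the $\ell_j$ is therefore $x^q$ for some $q\in[1,\infty)$. For this function, (13) is statement (i). □

## A.2 Building the transition matrix

The next lemma is a version of the Hardy–Littlewood–Pólya theorem on majorization.

**Lemma 4.** Let $1\le C<\infty$. Suppose that $u\in\mathbb R^I$ and $f\in\mathbb R^{\mathcal S}$ are nonnegative, and that
$$\frac1N\sum_i(u_i-t)_+\le C\sum_s\mu(s)(f(s)-t)_+\qquad\text{for all }t\ge0.$$
Then $Pf\ge u$ for some admissible $P$.

*Proof.* Suppose not. By separation, some $z\ge0$ has $z\cdot u>z\cdot Pf$ for all admissible $P$. Order the sample so that $z_1\ge\dots\ge z_N$.

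List the states in decreasing order of $f$, giving state $s$ mass $C\mu(s)$. Cut the first unit of mass into $N$ consecutive slices of mass $1/N$. Let row $i$ of $P$ be the $i$th slice, multiplied by $N$. This $P$ is admissible, and for each $j$,
$$\frac1N\sum_{i\le j}(Pf)_i=\min_{t\ge0}\Big[\frac{tj}N+C\sum_s\mu(s)(f(s)-t)_+\Big]\ge\min_{t\ge0}\Big[\frac{tj}N+\frac1N\sum_i(u_i-t)_+\Big]\ge\frac1N\sum_{i\le j}u_i .$$
Summation by parts gives $z\cdot Pf\ge z\cdot u$, a contradiction. □

## A.3 Sampling low-degree polynomials

**Lemma 5.** Fix $k\ge1$, $q\in[1,2]$ and $\delta\in(0,1)$. Draw $n=d^{2k+1}$ independent uniform points $x_i\in\mathcal X$. With probability tending to one, every real polynomial $f$ of degree at most $k$ satisfies
$$\Big(\frac1n\sum_i|f(x_i)|^q\Big)^{1/q}\le\frac{1+\delta}{1-\delta}\,\|f\|_q .$$

*Proof.* These polynomials form a space of dimension $D\le(d+1)^k$. If $\|f\|_q=1$, then
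$$\|f\|_\infty^2\le D\|f\|_2^2\le D\|f\|_\infty^{2-q},$$
so $|f|^q\le D$. By Chernoff's bound, the sample mean of $|f|^q$ exceeds $1+\delta$ with probability at most $e^{-n\delta^2/(3D)}$.

The unit sphere of the space has a $\delta$-net of size at most $(3/\delta)^D$. Since $n/D^2\to\infty$, with probability tending to one the sample norm is at most $1+\delta$ on the whole net. The maximum $Q$ of the sample norm on the sphere then satisfies $Q\le1+\delta+\delta Q$. □
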